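\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Sq}{\mathcal S_q}
\newcommand{\T}{\mathcal T}

\title{Minimax-Optimal Modality Selection via\\ Conformal Shapley Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal predictors often have to work with only $q$ of $p$ available modalities. \citet{chandy} choose these by ranking conformal Shapley intervals. Their bound on the lost utility is linear in $q$, does not decrease with the sample size, and for classification requires both approximate marginal and approximate conditional independence. We introduce \emph{conformal Shapley screening}, which uses such intervals to generate candidate subsets and then validates the candidates. We drop conditional independence and assume only that any $q$ modalities share at most $\epsilon$ nats of information with the rest. With bounded losses, Bayes predictors and $2m$ calibration points, the lost utility is at most $\epsilon+O(\sqrt{q\log m/m})$ for every $p$. In classification, no rule can improve the coefficient one of $\epsilon$. For $q\ge2$, $p\ge4q$ and $m\ge q\log^2(2m)$, we show that the minimax regret has order
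\[
\sqrt{q/m}+\min\bigl\{\epsilon,\sqrt{\epsilon q\log(ep/q)/m}\bigr\},
\]
and that our procedure attains it without knowing $\epsilon$. The guarantees cover classification and nonparametric regression, allow imperfect predictors, and hold conditionally on observed covariates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multimodal learning predicts a response from several sources of data, such as images, assays and clinical records. Each source has a cost, and sources often overlap in what they reveal. This has led to a theory of modality selection, whose goal is to find at most $q$ of $p$ modalities with nearly the largest predictive utility \citep{cheng,he}.

Utilities have to be estimated from data, which raises a statistical question: \emph{how much utility must be lost when modalities are selected from a finite sample, and how does this depend on their redundancy?} We call the lost utility the regret. \citet{chandy} build a conformal interval for the Shapley value of each modality and select the $q$ largest positive upper endpoints. They assume that
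\begin{equation}
\label{eq:oldassumption}
I(X_S;X_{S'}\mid Y)\le\epsilon_1
\quad\text{and}\quad
I(X_S;X_{S'})\le\epsilon_2
\qquad\text{for all disjoint }S,S'.
\end{equation}
Their theorem for classification states that, with probability at least $1-\alpha-2\lambda_1\epsilon_1-2\lambda_2\epsilon_2$, the regret is at most
\begin{equation}
\label{eq:oldbound}
2q\Bigl(\kappa\sqrt{B/\lambda_1}+C_\Omega(x)\sqrt{B/\lambda_2}\Bigr)+4q\delta .
\end{equation}
Here $\lambda_1,\lambda_2$ are regularization parameters, $\kappa$ and $C_\Omega(x)$ are feature norms, and $B$ bounds the utility. The number $\delta$ bounds the gap between the Shapley value of a modality and its own utility, and can be taken to be $\max\{\epsilon_1,\epsilon_2\}$. The sample size does not appear in \eqref{eq:oldbound}. The classical alternative is to validate every subset on $m$ held-out points. Its regret is $O(\sqrt{q\log(ep/q)/m})$, a bound that grows with $p$ and gains nothing from weak dependence.

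In this work, we determine the optimal regret and give a procedure that attains it. The procedure grows subsets one modality at a time. It follows every extension whose conformal Shapley interval, computed given the modalities already included, reaches above a small threshold. The number of subsets it visits is bounded independently of $p$, and with high probability one of them is nearly optimal. A second sample then chooses among them.

For Bayes predictors, which is the case analyzed by \citet{chandy}, Theorem~\ref{thm:class} replaces $4q\delta$ by $\epsilon_2$ and needs no condition on $\epsilon_1$. It replaces the first term of \eqref{eq:oldbound} by $\sqrt{q/m}$ times logarithmic factors, and it holds with probability $1-\alpha$. A second bound for the same procedure is minimax optimal up to constants (Theorem~\ref{thm:minimax}). We obtain the same bounds for regression without a linear or Gaussian model, and we quantify the effect of training error. Section~\ref{sec:examples} shows that neither ranking by upper quantiles nor exhaustive validation has these guarantees.

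\section{Background}

\subsection{Shapley Values}

For a game $g:2^D\to\mathbb R$ on a finite set $D$, the Shapley value \citep{shapley53} of $j\in D$ is
\[
\Sh_j(g)=\E\bigl[g(P_j\cup\{j\})-g(P_j)\bigr],
\]
where $P_j$ is the set of players preceding $j$ in a uniformly random order. It is linear in $g$, and its coordinates sum to $g(D)-g(\emptyset)$. If $g$ takes values in an interval of length $b$, then
\begin{equation}
\label{eq:l2}
\|\Sh(g)\|_2\le\pi b/2
\end{equation}
\citep[Eq.~(13)]{karakulev}. The short proof is recalled in the appendix. For a vector $a$ and a set $S$ we write $a(S)=\sum_{j\in S}a_j$.

\subsection{Multimodal Learning}

An observation is $W=(Z,X,Y)\sim P$, with values in a standard Borel space. It consists of modalities $X=(X_1,\dots,X_p)$, a response $Y$, and covariates $Z$ that are always available, such as age or genotype. The covariates may be absent. Write $X_S=(X_j)_{j\in S}$, $S^c=[p]\setminus S$ and $\Sq=\{S\subseteq[p]:|S|\le q\}$, so that $|\Sq|\le(ep/q)^q$.

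A training set $\mathcal I_1$ provides a predictor $\hat\mu_S(z,x_S)$ for each $S\subseteq[p]$. We condition on the training set throughout and put $\ell_S(w)=\ell(y,\hat\mu_S(z,x_S))$. In \emph{classification}, $Y$ lies in a finite set $\mathcal Y$, predictions are distributions on $\mathcal Y$, and $\ell(y,\mu)=-\log\mu(y)$. In \emph{regression}, $\ell(y,\mu)=(y-\mu)^2$. The Bayes predictor $\mu_S$ is the conditional law, respectively the conditional mean, of $Y$ given $(Z,X_S)$. All logarithms are natural.

\subsection{Conformal Inference}

Split conformal inference forms a prediction interval for a fixed statistic from its order statistics on a calibration sample \citep{lei}. We need only the widest such interval, the range of $m$ calibration values. By exchangeability, a new value lies strictly above this range with probability at most $1/(m+1)$, and likewise below it.

\section{Conformal Shapley Screening}

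\subsection{Value Functions and Regret}

As in \citet{chandy}, let $\val(w;S)=\ell_\emptyset(w)-\ell_S(w)$. Define
\[
v(S)=\E[\val(W;S)],\qquad
S_q^*\in\arg\max_{S\in\Sq}v(S),\qquad
\Reg(S)=v(S_q^*)-v(S).
\]
The corresponding utility of the Bayes predictors is $u(S)=\E\,\ell(Y,\mu_\emptyset)-\E\,\ell(Y,\mu_S)$. It equals $I(X_S;Y\mid Z)$ in classification and $\E(\mu_S-\mu_\emptyset)^2$ in regression, and it is nondecreasing in $S$. In terms of the excess risks $e_S=\E\,\ell_S(W)-\E\,\ell(Y,\mu_S)\ge0$,
\begin{equation}
\label{eq:uv}
v(S)=u(S)+e_\emptyset-e_S .
\end{equation}

\subsection{Construction of the Intervals}

Split $2m$ i.i.d.\ calibration points into halves $\mathcal I_2$ and $\mathcal I_3$. For $A\subseteq[p]$, let $\varphi^A(w)$ be the Shapley vector of the game $T\mapsto\val(w;A\cup T)$ on $A^c$. It measures what each remaining modality contributes at $w$ once $A$ is available. For $j\notin A$, set
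\begin{equation}
\label{eq:interval}
\widehat C_j^A=[L_j^A,U_j^A]
=\Bigl[\min_{i\in\mathcal I_2}\varphi_j^A(w_i),\ \max_{i\in\mathcal I_2}\varphi_j^A(w_i)\Bigr].
\end{equation}
For fixed $A$ and $j$, this interval covers $\varphi_j^A(W)$ at a new observation with probability at least $1-2/(m+1)$.

\subsection{Modality Selection via Screening}

A large upper endpoint may be caused by noise, but a small one certifies that the mean contribution is small. Algorithm~\ref{alg:screen} therefore uses the endpoints only to discard extensions. In it, $B$ is a bound on the losses, and $\hat v_k(S)$ is the average of $\val(w_i;S)$ over $\mathcal I_k$.

\begin{algorithm}[ht]
\caption{Conformal Shapley Screening}
\label{alg:screen}
\begin{algorithmic}
\STATE {\bfseries Input:} Predictors $(\hat\mu_S)$, calibration sets $\mathcal I_2,\mathcal I_3$ of size $m$, budget $q$, loss bound $B$.
\STATE Set $\T_0=\{\emptyset\}$.
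\FOR{$k=0,\dots,q-1$}
\STATE Set $\T_{k+1}=\{A\cup\{j\}:A\in\T_k,\ j\notin A,\ U_j^A>B/m\}$, using \eqref{eq:interval}.
\ENDFOR
\STATE Choose $\tilde S\in\arg\max_{S\in\Sq}\hat v_2(S)$ and set $\T=\T_0\cup\dots\cup\T_q\cup\{\tilde S\}$.
\STATE {\bfseries Output:} $\hat S_q\in\arg\max_{S\in\T}\hat v_3(S)$.
\end{algorithmic}
\end{algorithm}

The algorithm uses the same $2^p$ fitted models as that of \citet{chandy}. It takes no regularization parameter, confidence level or dependence parameter as input.

\section{Theoretical Guarantees}
\label{sec:theory}

Throughout, $m\ge2$, $1\le q\le\min\{p,m\}$ and $\alpha\in(0,1)$. The letter $C$ denotes a universal constant that may change from line to line. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Bounded loss and excess risk]
\label{as:loss}
There are $B\ge1$ and $\xi\ge0$ such that, for every $S\subseteq[p]$, we have $\ell_S(W)\le B$ almost surely and $e_S\le\xi$.
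\end{assumption}

The analysis of \citet{chandy} identifies $v$ with $u$, which corresponds to $\xi=0$. Our first result uses only the bound on the loss. Write $\bar\varphi^A=\E[\varphi^A(W)]$.

\begin{lemma}[Size and Coverage of the Candidate Family]
\label{lem:screen}
Under Assumption~\ref{as:loss}, the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $\log(2|\T|)\le3q\log(2m)$.
\item[(ii)] For every $S\in\Sq$ there is a nonrandom $A\subseteq S$ such that $\Prob(A\in\T)\ge1-\alpha$ and
\[
\bar\varphi_j^A\le\frac{B(1+\log(q/\alpha))}{m}\qquad\text{for all }j\in S\setminus A.
\]
\end{enumerate}
\end{lemma}

To pass from small Shapley values to a small loss of utility, we limit redundancy.

\begin{assumption}[Approximate marginal independence]
\label{as:indep}
There is $\epsilon\ge0$ such that $I(X_S;X_{S^c}\mid Z)\le\epsilon$ for every $S\in\Sq$.
\end{assumption}

Without covariates, the second half of \eqref{eq:oldassumption} implies Assumption~\ref{as:indep} with $\epsilon=\epsilon_2$. The assumption does not involve $Y$, so the modalities may interact arbitrarily in determining the response.

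\begin{theorem}[Near-Optimal Utility for Classification]
\label{thm:class}
In classification, under Assumptions~\ref{as:loss} and~\ref{as:indep}, each of the following inequalities holds with probability at least $1-\alpha$:
\begin{align}
\Reg(\hat S_q)&\le\epsilon+7B\sqrt{\frac{q\log(2m/\alpha)}{m}}+5\sqrt q\,\xi,
\label{eq:main1}\\
\Reg(\hat S_q)&\le C\Biggl[B\sqrt{\frac{q+\log(1/\alpha)}{m}}
+\min\Biggl\{\epsilon,\sqrt{\frac{B\epsilon q\log(ep/q)}{m}}\Biggr\}
+\frac{Bq\log(2m/\alpha)}{m}+\sqrt q\,\xi\Biggr].
\label{eq:main2}
\end{align}
For \eqref{eq:main1}, Assumption~\ref{as:indep} is needed only at $S=S_q^*$.
\end{theorem}

The coefficient of $\epsilon$ is one because the redundancies of the modalities in $S$ add up, by the chain rule, to at most $I(X_S;X_{S^c}\mid Z)$ (Lemma~\ref{lem:info}). The same inequality bounds the metric entropy of the losses $\{\ell_S:S\in\Sq\}$ independently of $p$, down to a scale of order $\sqrt{B(\epsilon+\xi)}$ (Lemma~\ref{lem:cover}). This gives \eqref{eq:main2}.

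Bayes predictors with unbounded log loss are covered at the cost of a logarithm. The mixtures $\hat\mu_S=(1-1/m)\mu_S+1/(m|\mathcal Y|)$ satisfy Assumption~\ref{as:loss} with $B=\log(m|\mathcal Y|)$ and $\xi=2/m$. Hence, under the second half of \eqref{eq:oldassumption} alone, \eqref{eq:uv} and \eqref{eq:main1} give
\[
u(\hat S_q)\ge\max_{|S|\le q}I(X_S;Y)-\epsilon_2
-7\log(m|\mathcal Y|)\sqrt{\frac{q\log(2m/\alpha)}{m}}-\frac{12\sqrt q}{m}
\]
with probability at least $1-\alpha$. This is the direct counterpart of \eqref{eq:oldbound}.

When $\epsilon$ or $\xi$ is large, the procedure still has the regret bound of exhaustive validation, up to a constant; see \eqref{eq:fallback}. For regression, we replace the linear-Gaussian model of \citet{chandy} by a range condition.

\begin{assumption}[Bounded response]
\label{as:range}
The response and all predictions lie in $[0,1]$.
\end{assumption}

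\begin{theorem}[Near-Optimal Utility for Regression]
\label{thm:reg}
In regression, under Assumptions~\ref{as:loss}--\ref{as:range}, the conclusions of Theorem~\ref{thm:class} hold. One may take $B=1$.
\end{theorem}

We next show that these bounds are optimal. Fix $B\ge1$ and one of the two tasks. Let $\mathfrak R(m,p,q,\epsilon)$ be the minimax expected regret over all laws and predictors that satisfy the assumptions for that task with $\xi=0$. A competing rule may be randomized, may know $\epsilon$, and may use the predictors and all $2m$ observations in any way.

\begin{theorem}[Minimax Regret of Modality Selection]
\label{thm:minimax}\leavevmode
\begin{enumerate}
\item[(i)] Let $q\ge2$, $p\ge4q$, $\epsilon\in[0,1]$ and $m\ge q\log^2(2m)$. In both classification and regression,
\[
\mathfrak R(m,p,q,\epsilon)\asymp\sqrt{\frac qm}+\min\Biggl\{\epsilon,\sqrt{\frac{\epsilon q\log(ep/q)}{m}}\Biggr\},
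\]
with constants depending only on $B$. Algorithm~\ref{alg:screen} attains this rate.
\item[(ii)] In classification, for each $\epsilon\in(0,\log2]$ there is a $B$ such that
\[
\liminf_{p\to\infty}\mathfrak R(m,p,q,\epsilon)\ge\epsilon\qquad\text{for all }m\text{ and }q.
\]
This remains true for laws that satisfy \eqref{eq:oldassumption} with $\epsilon_1=0$ and $\epsilon_2=\epsilon$.
\end{enumerate}
\end{theorem}

In the setting of part (ii), \eqref{eq:main1} therefore gives $\lim_{m\to\infty}\sup_p\mathfrak R(m,p,q,\epsilon)=\epsilon$.

The selection can also adapt to a subgroup or to the covariates of a test point. Let $f$ be a $[0,1]$-valued function with $\E f(Z)>0$, and let $P_f$ have density $f(z)/\E f(Z)$ with respect to $P$. Put $v_f(S)=\E_{P_f}[\val(W;S)]$ and $v_z(S)=\E[\val(W;S)\mid Z=z]$.

\begin{corollary}[Conditional Near-Optimality]
\label{cor:cond}
Suppose that the assumptions of Theorem~\ref{thm:class} or~\ref{thm:reg} hold under $P(\cdot\mid Z=z)$ for almost every $z$, with common constants. Keep each of $n$ calibration points independently with probability $f(z_i)$. Run Algorithm~\ref{alg:screen} on the first $2m$ kept points, with $m$ as large as possible. Conditionally on any value $m\ge\max\{q,2\}$, the bounds \eqref{eq:main1} and \eqref{eq:main2} hold for the regret under $v_f$.

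Suppose further that $f(z)=\mathbf 1\{\|z-z_0\|\le h\}$ and that $|v_z(S)-v_{z_0}(S)|\le c_\beta\|z-z_0\|^\beta$ for some $\beta>0$ and all $z$ and $S\in\Sq$. Then the same bounds, increased by $2c_\beta h^\beta$, hold for $\max_{S\in\Sq}v_{z_0}(S)-v_{z_0}(\hat S_q)$.
\end{corollary}

For example, if the ball has probability of order $h^d$, the choice $h=(q/n)^{1/(2\beta+d)}$ makes the sampling and smoothing terms of order $(q/n)^{\beta/(2\beta+d)}$ up to logarithms, for every $p$.

Finally, the chain-rule argument removes the factor $q$ from the dependence term for the original ranking rule as well.

\begin{proposition}[Ranking by Upper Endpoints]
\label{prop:rank}
Consider classification without covariates, with $\xi=0$, under \eqref{eq:oldassumption}. Let $[L_j,U_j]$ be any intervals, and let $\check S$ maximize $\sum_{j\in S}U_j$ over $\Sq$. On the event that $\bar\varphi_j^\emptyset\in[L_j,U_j]$ for all $j\in\check S\cup S_q^*$,
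\[
\Reg(\check S)\le\sum_{j\in\check S}(U_j-L_j)+\epsilon_1+\epsilon_2 .
\]
\end{proposition}

\section{Examples}
\label{sec:examples}

Two exact calculations show why both screening and validation are used. In each, $q=1$, the predictors are Bayes, and the loss is the log loss. The label $Y=(Y_1,Y_2)$ has independent coordinates, uniform on $2$ and $12$ points, and $X_1=Y_1$. Thus $v(\{1\})=\log2$.

\subsection{Ranking by Upper Quantiles}

Let $p=2$. Let $X_2$ equal $Y_2$ with probability $1/4$, and otherwise be uniform on the other $11$ points. Then $\epsilon_1=\epsilon_2=0$ and $\varphi_1^\emptyset(W)=\log2$. Whatever the value of $X$, the variable $\varphi_2^\emptyset(W)$ equals $\log3$ with probability $1/4$ and $\log(9/11)$ otherwise. For $\alpha<1/2$, ranking by the exact conditional $(1-\alpha/2)$-quantiles therefore always selects modality $2$. Its regret exceeds $\log2-\frac14\log3>0.4$, while the regret of Algorithm~\ref{alg:screen} tends to zero as $m\to\infty$.

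\subsection{Exhaustive Validation}

Now let each of $X_2,\dots,X_p$ independently reveal $Y_2$ with a small probability $\gamma$ and be blank otherwise. Assumption~\ref{as:indep} holds with $\epsilon=\gamma\log12$. Fix $m$ and let $p\to\infty$. With probability tending to one, some modality reveals $Y_2$ at every calibration point and so has empirical utility $\log12$. Exhaustive validation selects such a modality and has regret $\log2-\epsilon$. The regret of Algorithm~\ref{alg:screen} is at most $\epsilon+O(\sqrt{\log(m/\alpha)/m})$ with probability $1-\alpha$, for every $p$.

\section{Related Work}

Our results draw on work on Shapley attribution, modality selection, junta testing and inference for explanations. We are not aware of an earlier minimax characterization of modality selection under approximate independence.

\paragraph{Shapley values and feature selection.}
\citet{covert} express Shapley values of the Bayes log loss as averages of conditional mutual informations. The shortcomings of Shapley rankings for selection are discussed by \citet{fryer} and \citet{zheng}. Lemma~\ref{lem:info} is an information-theoretic form of the argument that marginal vectors of a convex game lie in its core \citep{shapley71}. \citet{karakulev} use \eqref{eq:l2} to obtain minimax rates for estimating feature importance. We use it to bound the branching of a search and the effect of training error.

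\paragraph{Multimodal learning and modality selection.}
\citet{cheng} and \citet{he} developed modality selection under the conditions in \eqref{eq:oldassumption}. In particular, \citet{cheng} show that greedy selection with exact utilities achieves $(1-1/e)\max_{\Sq}u-q\epsilon_1$. Those papers aim at computational efficiency, which we do not address. The closest work is \citet{chandy}, from which we take the instance-level value function and the idea of selecting with conformal upper endpoints.

\paragraph{Screening and junta testing.}
Screening followed by a second stage is a standard design \citep{fan,wasserman}. For Boolean functions of uniform bits, \citet{de} and \citet{iyer} estimate the quality of the best $q$-variable approximation with a number of queries independent of the dimension. \citet{iyer} repeatedly sample coordinates in proportion to their normalized influences, which are the Shapley values of explained variance in that setting. The random walk in Lemma~\ref{lem:cover} rests on the same idea. Here the inputs are dependent, their law is unknown, and the data are passive samples.

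\paragraph{Uncertainty quantification for explanations.}
\citet{watson} apply split conformal inference to Shapley values, and \citet{chandy} combine this with the conditional method of \citet{gibbs}. \citet{williamson} give asymptotic inference for population Shapley values, and \citet{shida} study inference after Shapley-based selection. Apart from \citet{chandy}, these works concern the validity of inference and not the utility of a selected set.

\section{Conclusion}

We used conformal Shapley intervals to generate candidate subsets and validation to choose among them. The resulting rule needs no conditional independence, pays for redundancy only once, and attains the minimax regret in classification and regression.

Several questions remain. First, our bounds concern the calibration sample. Training a predictor for every subset is expensive, and the excess risk $\xi$ may itself grow with $p$. Second, we do not know whether the factor $\sqrt q$ in front of $\xi$ is necessary. Third, we have not matched the upper and lower bounds up to constants in the narrow range $q\le m<q\log^2(2m)$.

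\appendix
\section{Theoretical Proofs}
\label{app:proofs}

\subsection{Screening}

\begin{proof}[Proof of \eqref{eq:l2}, following \citet{karakulev}]
Subtract a constant so that $|g|\le b/2$. Order the players by independent uniform arrival times in $[0,1]$, and let $R_t$ be the set that has arrived by time $t$. The variables $\chi_{j,t}=(\mathbf 1\{j\in R_t\}-t)/\sqrt{t(1-t)}$ are orthonormal for each $t$. Conditioning on the arrival time of $j$ gives
\[
\Sh_j(g)=\int_0^1\E\bigl[g(R_t\cup\{j\})-g(R_t\setminus\{j\})\bigr]dt
=\int_0^1\frac{\E[g(R_t)\chi_{j,t}]}{\sqrt{t(1-t)}}\,dt .
\]
By Bessel's inequality, the vector of numerators has norm at most $b/2$. Finally, $\int_0^1(t(1-t))^{-1/2}dt=\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
(i) Almost surely, $\val(w_i;\cdot)$ takes values in an interval of length $B$. By \eqref{eq:l2}, $\|\varphi^A(w_i)\|_2^2\le2.5B^2$ for every $A$, so at most $2.5m^2$ coordinates exceed $B/m$. Taking the union over $i\in\mathcal I_2$, each $A$ has at most $\Delta=2.5m^3$ extensions. Hence
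\[
2|\T|\le2\Bigl(1+\sum_{k=0}^q\Delta^k\Bigr)\le2(\Delta+2)^q\le2(3m^3)^q\le(2m)^{3q}.
\]

(ii) Put $t=B(1+\log(q/\alpha))/m$ and $A_0=\emptyset$. As long as some $j\in S\setminus A_k$ has $\bar\varphi_j^{A_k}>t$, let $j_k$ be the smallest such index and put $A_{k+1}=A_k\cup\{j_k\}$. This chain is nonrandom. It stops after at most $q$ steps, at a set $A\subseteq S$ that satisfies the required inequalities.

At each step $\varphi_{j_k}^{A_k}(W)\le B$ almost surely, and so
\[
t<\bar\varphi_{j_k}^{A_k}\le B/m+B\,\Prob\bigl(\varphi_{j_k}^{A_k}(W)>B/m\bigr).
\]
The last probability thus exceeds $\log(q/\alpha)/m$. By independence of the calibration points, $\Prob(U_{j_k}^{A_k}\le B/m)\le\alpha/q$. By a union bound, with probability at least $1-\alpha$ every step of the chain passes the threshold, and then $A\in\T$.
\end{proof}

\subsection{Shapley Values and Utility}

Let $\psi^A$ be the Shapley vector of the game $T\mapsto u(A\cup T)$ on $A^c$. Its coordinates are nonnegative because $u$ is nondecreasing. Under Assumption~\ref{as:loss}, their sum is $u([p])-u(A)\le\E\,\ell(Y,\mu_\emptyset)\le B$. In regression, Assumption~\ref{as:range} is in force from now on.

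\begin{lemma}[Chain-Rule Bound]
\label{lem:info}
Let $A\subseteq S\subseteq[p]$. In classification,
\begin{align}
u(S)-u(A)&\le\psi^A(S\setminus A)+I(X_S;X_{S^c}\mid Z),\label{eq:info1}\\
\psi^\emptyset(S)&\le u(S)+I(X_S;X_{S^c}\mid Y,Z).\label{eq:info2}
\end{align}
In both classification and regression,
\begin{equation}
\label{eq:info3}
u(S)-u(A)\le2\psi^A(S\setminus A)+I(X_S;X_{S^c}\mid Z).
\end{equation}
\end{lemma}

\begin{proof}
All mutual informations in this proof are conditional on $Z$. Fix an order of $A^c$. For $j\in S\setminus A$, let $P_j$ be the union of $A$ and the predecessors of $j$. Put $Q_j=P_j\cap S$ and $T_j=P_j\setminus S\subseteq S^c$. Expanding $I(X_j;Y,X_{T_j}\mid X_{Q_j})$ in two ways gives
\[
I(X_j;Y\mid X_{Q_j})+I(X_j;X_{T_j}\mid X_{Q_j},Y)
=I(X_j;Y\mid X_{P_j})+I(X_j;X_{T_j}\mid X_{Q_j}).
\]
All four terms are nonnegative and $T_j\subseteq S^c$, so
\begin{align*}
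I(X_j;Y\mid X_{Q_j})&\le I(X_j;Y\mid X_{P_j})+I(X_j;X_{S^c}\mid X_{Q_j}),\\
I(X_j;Y\mid X_{P_j})&\le I(X_j;Y\mid X_{Q_j})+I(X_j;X_{S^c}\mid X_{Q_j},Y).
\end{align*}
The sets $Q_j$ grow from $A$ towards $S$ one element at a time. Summing over $j\in S\setminus A$, the chain rule gives
\[
\sum_jI(X_j;Y\mid X_{Q_j})=u(S)-u(A),\qquad
\sum_jI(X_j;X_{S^c}\mid X_{Q_j})=I(X_{S\setminus A};X_{S^c}\mid X_A)\le I(X_S;X_{S^c}).
\]
The second relation also holds with $Y$ added to every conditioning. The average of $I(X_j;Y\mid X_{P_j})$ over orders is $\psi_j^A$. This proves \eqref{eq:info1} and \eqref{eq:info2}, and hence \eqref{eq:info3} for classification.

For regression, introduce a label $Y'$ that is Bernoulli with mean $\frac12+(Y-\frac12)/\sqrt2$ given $W$, and put $u'(T)=I(X_T;Y')$. The conditional mean of $Y'$ given $(Z,X_T)$ is $\nu_T=\frac12+(\mu_T-\frac12)/\sqrt2$. On the interval of possible values of $\nu_T$ we have $x(1-x)\in[1/8,1/4]$. The Bernoulli divergence $x\mapsto\mathrm{kl}(x,y)$ has second derivative $1/(x(1-x))$, so Taylor's theorem gives $2(x-y)^2\le\mathrm{kl}(x,y)\le4(x-y)^2$ on that interval. For $T\subseteq T'$,
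\[
u'(T')-u'(T)=\E\,\mathrm{kl}(\nu_{T'},\nu_T),\qquad
u(T')-u(T)=\E(\mu_{T'}-\mu_T)^2=2\,\E(\nu_{T'}-\nu_T)^2 .
\]
Therefore
\[
u(T')-u(T)\le u'(T')-u'(T)\le2\bigl(u(T')-u(T)\bigr).
\]
Apply \eqref{eq:info1} to $u'$. The first inequality, used on its left side, and the second, used on each marginal contribution, give \eqref{eq:info3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Here $v=u$ and $\bar\varphi^\emptyset=\psi^\emptyset$. By \eqref{eq:info1} and the definition of $\check S$,
\[
u(S_q^*)-\epsilon_2\le\psi^\emptyset(S_q^*)\le\sum_{j\in S_q^*}U_j\le\sum_{j\in\check S}U_j
\le\psi^\emptyset(\check S)+\sum_{j\in\check S}(U_j-L_j).
\]
By \eqref{eq:info2}, $\psi^\emptyset(\check S)\le u(\check S)+\epsilon_1$.
\end{proof}

\subsection{Entropy of the Loss Class}

In this subsection Assumptions~\ref{as:loss} and~\ref{as:indep} hold. Write $\|\cdot\|_P$ for the $L_2(P)$ norm, and put
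\[
\bar\epsilon=\epsilon+\xi,\qquad\omega(t)=\sqrt{B\bar\epsilon t}+Bt .
\]

\begin{lemma}[Variance Bound]
\label{lem:var}
If $A\subseteq S$, then $\|\ell_S-\ell_A\|_P^2\le12B\bigl(u(S)-u(A)+2\xi\bigr)$.
\end{lemma}

\begin{proof}
In regression, $|\ell_S-\ell_A|\le2\bigl(|\hat\mu_S-\mu_S|+|\mu_S-\mu_A|+|\mu_A-\hat\mu_A|\bigr)$. The three differences have second moments $e_S$, $u(S)-u(A)$ and $e_A$. The claim follows by Cauchy--Schwarz.

In classification, $\ell_A-\ell_S=-g_1+g_2+g_3$, where
\[
g_1=\log\frac{\mu_S(Y)}{\hat\mu_S(Y)},\qquad
g_2=\log\frac{\mu_S(Y)}{\mu_A(Y)},\qquad
g_3=\log\frac{\mu_A(Y)}{\hat\mu_A(Y)} .
\]
These variables are almost surely finite, with means $e_S$, $u(S)-u(A)$ and $e_A$. Conditioning on $(Z,X_S)$ for $g_1,g_2$ and on $(Z,X_A)$ for $g_3$ shows that $\E e^{-g_i}\le1$. For real $x$,
\[
e^{-x}-1+x\ge\frac{x^2}{2+|x|}\ge\frac{\min\{|x|,B\}^2}{2+B}.
\]
For $x\le0$ the first inequality follows from the exponential series. For $x\ge0$ it is equivalent to $(2+x)e^{-x}\ge2-x$, which follows by differentiation. Thus $\E\min\{|g_i|,B\}^2\le3B\,\E g_i$. Since $|\ell_S-\ell_A|\le B$, we have $|\ell_S-\ell_A|\le\sum_i\min\{|g_i|,B\}$, and Cauchy--Schwarz completes the proof.
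\end{proof}

\begin{lemma}[Dimension-Free Covering Bound]
\label{lem:cover}
For each $\eta\in(0,1]$ there is $\mathcal N\subseteq\Sq$ with $|\mathcal N|\le(2/\eta)^q$ such that every $S\in\Sq$ has some $S'\in\mathcal N$ with
\[
\|\ell_S-\ell_{S'}\|_P^2\le96B(\bar\epsilon+B\eta).
\]
\end{lemma}

\begin{proof}
Put $\rho^2=24B(\bar\epsilon+B\eta)$. Call $A$ \emph{good for} $S\in\Sq$ if $A\subseteq S$ and $\psi^A(S\setminus A)\le B\eta$. In that case \eqref{eq:info3} and Lemma~\ref{lem:var} give $\|\ell_S-\ell_A\|_P\le\rho$.

Consider the Markov chain that starts at $A_0=\emptyset$, moves from $A$ to $A\cup\{j\}$ with probability $\psi_j^A/(2B)$ for each $j\notin A$, and otherwise stays at $A$. It stays with probability at least $1/2$, and its law does not depend on $S$.

Fix $S\in\Sq$. From a set that is good for $S$, the chain stays with probability at least $\eta/2$. From a subset of $S$ that is not good, it adds an element of $S$ with probability at least $\eta/2$. By induction, with probability at least $(\eta/2)^k$, the set $A_k$ is either good for $S$ or a $k$-element subset of $S$. A $q$-element subset of $S$ is $S$ itself, which is good. Hence
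\[
\Prob\bigl(\|\ell_S-\ell_{A_q}\|_P\le\rho\bigr)\ge(\eta/2)^q\qquad\text{for every }S\in\Sq .
\]
Let $\mathcal N$ be a maximal subfamily of $\Sq$ whose losses have pairwise distances greater than $2\rho$. The displayed events are disjoint for distinct $S\in\mathcal N$, so $|\mathcal N|\le(2/\eta)^q$. By maximality, $\mathcal N$ covers $\Sq$ at radius $2\rho$.
\end{proof}

\begin{lemma}[Uniform Deviation Bound]
\label{lem:dev}
Let $\mathcal F\subseteq\Sq$ be nonrandom, with $\log|\mathcal F|\le q\Lambda$ for some $\Lambda\ge1$. Let $\hat v(S)$ be the average of $\val(\cdot;S)$ over $m$ i.i.d.\ observations. With probability at least $1-\alpha$,
\[
\max_{S\in\mathcal F}|\hat v(S)-v(S)|\le C\Biggl[B\sqrt{\frac{q+\log(1/\alpha)}{m}}+\omega\Bigl(\frac{q\Lambda}{m}\Bigr)\Biggr].
\]
\end{lemma}

\begin{proof}
We use the following consequence of Bernstein's inequality \citep[Lemma~19.33]{vdv}. For $M$ functions with $|g|\le B$ and $\|g\|_P\le\sigma$, the expected largest absolute deviation of their empirical means from their expectations is at most
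\begin{equation}
\label{eq:bernstein}
C\bigl(\sigma\sqrt{\log(2M)/m}+B\log(2M)/m\bigr).
\end{equation}
Let $K\ge0$ be the least integer with $2^K\ge\Lambda$, so that $2^K\le2\Lambda$. Put $\eta_k=\exp(-2^k)$ and $\mathcal N_0=\{\emptyset\}$. For $1\le k\le K$, let $\mathcal N_k$ be given by Lemma~\ref{lem:cover} with $\eta=\eta_k$. Then $\log|\mathcal N_k|\le q2^{k+1}$. For $S\in\mathcal F$ and $0\le k\le K$, choose $S_k\in\mathcal N_k$ with
\[
\|\ell_S-\ell_{S_k}\|_P^2\le96B(\bar\epsilon+B\eta_k).
\]
For $k=0$ this holds because $|\ell_S-\ell_\emptyset|\le B$. With $S_{K+1}=S$,
\[
\val(\cdot;S)=\sum_{k=0}^K(\ell_{S_k}-\ell_{S_{k+1}}).
\]
As $S$ varies, the $k$th summand ranges over at most $\exp(6q2^k)$ functions. For $k<K$ this follows by counting pairs, and for $k=K$ from $|\mathcal F|\le\exp(q2^K)$. Each of these functions is bounded by $B$ and has squared norm at most $384B(\bar\epsilon+B\eta_k)$. By \eqref{eq:bernstein},
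\[
\E\max_{S\in\mathcal F}|\hat v(S)-v(S)|
\le C\sum_{k=0}^K\Biggl[B\sqrt{\frac{\eta_k2^kq}{m}}+\sqrt{\frac{B\bar\epsilon2^kq}{m}}+\frac{B2^kq}{m}\Biggr]
\le C\Biggl[B\sqrt{\frac qm}+\omega\Bigl(\frac{q\Lambda}{m}\Bigr)\Biggr],
\]
since $\sum_k\sqrt{\eta_k2^k}<\infty$ and the other two sums are geometric. Changing one observation changes the maximum by at most $2B/m$. By the bounded differences inequality, the maximum exceeds its mean by more than $B\sqrt{2\log(1/\alpha)/m}$ with probability at most $\alpha$.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:class} and~\ref{thm:reg}]
Put
\[
r=\frac{q\log(2m/\alpha)}{m},\qquad
s=\frac{q\log(ep/q)}{m},\qquad
a=B\sqrt{\frac{q+\log(1/\alpha)}{m}} .
\]

\emph{Step 1: a good candidate.}
Apply Lemma~\ref{lem:screen}(ii) to $S_q^*$ at level $\alpha/2$. We obtain a nonrandom $A\subseteq S_q^*$ with $\Prob(A\in\T)\ge1-\alpha/2$ and
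\[
\bar\varphi^A(S_q^*\setminus A)\le Bq(1+\log(2q/\alpha))/m\le2Br .
\]
By linearity, $\bar\varphi^A-\psi^A$ is the Shapley vector of $T\mapsto(v-u)(A\cup T)$. By \eqref{eq:uv}, this game takes values in an interval of length $\xi$. So \eqref{eq:l2} and Cauchy--Schwarz give $\psi^A(S_q^*\setminus A)\le2Br+\pi\sqrt q\,\xi/2$. Using \eqref{eq:uv} and \eqref{eq:info3},
\begin{equation}
\label{eq:candidate}
\Reg(A)\le u(S_q^*)-u(A)+\xi\le\epsilon+4Br+5\sqrt q\,\xi .
\end{equation}
This step uses Assumption~\ref{as:indep} only at $S_q^*$.

\emph{Step 2: proof of \eqref{eq:main1}.}
Condition on $\mathcal I_2$, which fixes $\T$, and let $T_0\in\T$. For each $T\in\T$, the difference $\val(W;T)-\val(W;T_0)$ lies in $[-B,B]$. Since $\hat v_3(\hat S_q)\ge\hat v_3(T_0)$, Hoeffding's inequality and a union bound over $T$ give
\begin{equation}
\label{eq:hoeffding}
\Reg(\hat S_q)\le\Reg(T_0)+B\sqrt{2\log(2|\T|/\alpha)/m}
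\end{equation}
with conditional probability at least $1-\alpha/2$. By Lemma~\ref{lem:screen}(i), the last term is at most $B\sqrt{6r}$. On the event $A\in\T$, take $T_0=A$ and use \eqref{eq:candidate}. If $r\le1$, then $4r+\sqrt{6r}\le7\sqrt r$, which proves \eqref{eq:main1}. If $r>1$, then \eqref{eq:main1} holds because every regret is at most $B$.

The same Hoeffding argument applies to $\tilde S$, with $\Sq$ and $\mathcal I_2$ in place of $\T$ and $\mathcal I_3$. Taking $T_0=\tilde S$ in \eqref{eq:hoeffding} therefore shows that, for any bounded losses, with probability at least $1-\alpha$,
\begin{equation}
\label{eq:fallback}
\Reg(\hat S_q)\le2B\sqrt{2\bigl(q\log(ep/q)+\log(2/\alpha)\bigr)/m}.
\end{equation}

\emph{Step 3: proof of \eqref{eq:main2}.}
Condition on $\mathcal I_2$ and apply Lemma~\ref{lem:dev} on $\mathcal I_3$, with $\mathcal F=\T$ and $\Lambda=\min\{3\log(2m),\log(ep/q)\}$. With probability at least $1-\alpha/2$,
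\begin{equation}
\label{eq:oracle}
\Reg(\hat S_q)\le\min_{T\in\T}\Reg(T)+C\bigl[a+\omega(\min\{r,s\})\bigr].
\end{equation}
Let $F(x)=\min\{x,\sqrt{Bxs}\}$. We distinguish two nonrandom cases.

If $Bs\le\bar\epsilon$, then $\omega(s)\le2F(\bar\epsilon)$. Lemma~\ref{lem:dev}, applied on $\mathcal I_2$ with $\mathcal F=\Sq$, gives $\Reg(\tilde S)\le C[a+\omega(s)]$ with probability at least $1-\alpha/2$. We take $T=\tilde S$ in \eqref{eq:oracle}.

If $Bs>\bar\epsilon$, then $F(\bar\epsilon)=\bar\epsilon$ and $\omega(r)\le F(\bar\epsilon)+2Br$. With probability at least $1-\alpha/2$ we may take $T=A$ in \eqref{eq:oracle} and use \eqref{eq:candidate}.

In both cases, $\Reg(\hat S_q)\le C[a+F(\bar\epsilon)+Br+\sqrt q\,\xi]$ with probability at least $1-\alpha$. The function $F$ is concave with $F(0)=0$, hence subadditive. So $F(\bar\epsilon)\le F(\epsilon)+\xi$, which proves \eqref{eq:main2}.
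\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Given the set of kept indices, the kept points are i.i.d.\ from $P_f$. The conditional law of $(X,Y)$ given $Z$ is the same under $P$ and $P_f$, and hence so are the Bayes predictors. Excess risks and conditional mutual informations under $P_f$ are averages of their values given $Z=z$. The assumptions therefore hold under $P_f$, which gives the first claim. For the second, $|v_f(S)-v_{z_0}(S)|\le c_\beta h^\beta$ for every $S\in\Sq$, so the two regrets differ by at most $2c_\beta h^\beta$.
\end{proof}

\subsection{Lower Bounds}

We use two standard results \citep[Lemma~4.10 and Corollary~2.18]{massart}. First, if $M\ge4k$, there is a family $\mathcal G$ of $k$-element subsets of $[M]$ with $\log|\mathcal G|\ge0.233\,k\log(M/k)$ and $|G\setminus G'|>k/4$ for distinct $G,G'\in\mathcal G$. The second is Birg\'e's form of Fano's inequality. If the laws $(Q_G)_{G\in\mathcal G}$ have pairwise Kullback--Leibler divergences at most $\frac12\log|\mathcal G|$ and the events $E_G$ are disjoint, then $\min_GQ_G(E_G)\le2e/(2e+1)<6/7$.

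For any estimated set $\hat G$ with $|\hat G|\le k$, the events $\{|G\setminus\hat G|\le k/8\}$ are disjoint. Indeed, two of them together would give $|G\cap G'|\ge3k/4$. Consequently,
\begin{equation}
\label{eq:fano}
\max_{G,G'}\mathrm{KL}(Q_G,Q_{G'})\le0.116\,k\log(M/k)
\quad\Longrightarrow\quad
\max_G\E_{Q_G}|G\setminus\hat G|\ge k/56 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Algorithm~\ref{alg:screen} does not depend on $\alpha$, so integrating \eqref{eq:main2} over $\alpha\in(0,1)$ bounds its expected regret. When $m\ge q\log^2(2m)$, we have $q\log(2m)/m\le\sqrt{q/m}$. This gives the upper bound in (i).

For the lower bounds, let $N=2m$ and let $\hat S\in\Sq$ be the output of any rule. Put $c_0=\log2$ in classification and $c_0=1/4$ in regression. This is the utility of learning a fair bit. In each family below, $Y$ is binary and there are no covariates. All members of a family share the same Bayes predictors, so access to the predictors does not help to identify the law.

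\emph{The term $\sqrt{q/m}$.}
Let $k=q-1$, $M=4k<p$ and $\tau=0.1\sqrt{k/N}$. For $G\in\mathcal G$, let $J\in[M]$ have law
\[
\Prob(J=j)=\frac{1-\tau}{4k}+\frac\tau k\,\mathbf 1\{j\in G\}.
\]
Let $X_1,\dots,X_M,V$ be independent fair bits, independent of $J$. Set $X_p=(J,V)$, let the remaining modalities be constant, and put $Y=X_J\oplus V$. The modalities are independent, so Assumption~\ref{as:indep} holds for every $\epsilon\ge0$.

Given $X_S$, the label is determined if $p\in S$ and $J\in S$, and is a fair bit otherwise. The Bayes losses are therefore at most $1$, and $u(S)=c_0\mathbf 1\{p\in S\}\Prob(J\in S)$. Let $\hat G=\hat S\cap[M]$ if $p\in\hat S$, and $\hat G=\emptyset$ otherwise. Then $|\hat G|\le k$, and comparison with $G\cup\{p\}$ gives
\[
\Reg(\hat S)\ge c_0\tau|G\setminus\hat G|/k .
\]
Two members of the family differ only in the law of $J$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the laws of the samples satisfy
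\[
\mathrm{KL}(Q_G,Q_{G'})\le N\cdot2k\cdot\frac{(\tau/k)^2}{1/(8k)}=16N\tau^2=0.16\,k\le0.116\,k\log4 .
\]
By \eqref{eq:fano}, some member has expected regret at least $c_0\tau/56$, which has order $\sqrt{q/m}$.

\emph{The term involving $\epsilon$.}
Assume $\epsilon>0$. We use an erasure model: $X_j$ equals $Y$ with probability $\theta_j$ and is blank otherwise, and the erasures are independent of each other and of $Y$. The Bayes predictor outputs the label if it has been revealed and the prior prediction otherwise, so it does not depend on $\theta$. The modalities are conditionally independent given $Y$, and hence
\begin{equation}
\label{eq:erasure}
I(X_S;X_{S^c})\le I(X_S;Y)=H(Y)\Bigl(1-\prod_{j\in S}(1-\theta_j)\Bigr).
\end{equation}
Take $Y$ fair, $k=q$, $M=p$, $b=\epsilon/(2q)$ and
\[
\tau=\min\Biggl\{\frac12,\ \frac16\sqrt{\frac{q\log(p/q)}{N\epsilon}}\Biggr\}.
\]
For $G\in\mathcal G$, put $\theta_j=b$ if $j\in G$ and $\theta_j=b(1-\tau)$ otherwise. The losses are at most $1$. For $S\in\Sq$, the right side of \eqref{eq:erasure} is at most $qb\log2\le\epsilon$, so Assumption~\ref{as:indep} holds.

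In both tasks, $u(S)=c_0(1-\prod_{j\in S}(1-\theta_j))$. Let $t=|G\setminus\hat S|$. Then $|\hat S\setminus G|\le t$, and since $(1-b)^q\ge1/2$,
\[
\prod_{j\in\hat S}(1-\theta_j)\ge(1-b)^{q-t}(1-b+b\tau)^t\ge(1-b)^q+tb\tau/2 .
\]
Thus $\Reg(\hat S)\ge c_0b\tau|G\setminus\hat S|/2$. Also $\theta_j(1-\theta_j)\ge b/4$, so the $\chi^2$ bound for each of the at most $2q$ differing coordinates gives
\[
\mathrm{KL}(Q_G,Q_{G'})\le N\cdot2q\cdot\frac{(b\tau)^2}{b/4}=4N\epsilon\tau^2\le\frac19\,q\log(p/q).
\]
By \eqref{eq:fano}, some member has expected regret at least $c_0\epsilon\tau/224$. Since $p\ge4q$, this has order $\min\{\epsilon,\sqrt{\epsilon q\log(ep/q)/m}\}$. The minimax regret is at least the larger of the two lower bounds, and hence at least half their sum. This proves (i).

\emph{The coefficient of $\epsilon$.}
In the erasure model, choose the law of the binary label so that $H(Y)=\epsilon$. The Bayes log loss is then bounded by a constant $B\ge1$ depending only on $\epsilon$. By \eqref{eq:erasure}, condition \eqref{eq:oldassumption} holds with $\epsilon_1=0$ and $\epsilon_2=\epsilon$.

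Fix $\gamma\in(0,1/q)$. Draw $j^*$ uniformly from $[p]$, and set $\theta_{j^*}=1$ and $\theta_j=\gamma$ for $j\ne j^*$. Let $D$ be the set of modalities that are never blank in the sample. Given the sample, $j^*$ is uniform on $D$. Moreover $|D|-1\sim\mathrm{Bin}(p-1,\gamma^N)$, so
\[
\Prob(j^*\in\hat S)\le q\,\E\frac1{|D|}\le\frac{q}{p\gamma^N}.
\]
We have $u(\{j^*\})=\epsilon$, while $u(\hat S)\le q\gamma\epsilon$ whenever $j^*\notin\hat S$. The expected regret, averaged over $j^*$, is therefore at least
\[
\epsilon\,(1-q\gamma)\Bigl(1-\frac{q}{p\gamma^N}\Bigr).
\]
Letting $p\to\infty$ and then $\gamma\to0$ proves (ii).
\end{proof}

\end{document}
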